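\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\Tr}{\mathrm{T}}
\newcommand{\wt}{w^{\mathrm{t}}}
\newcommand{\ws}{w^{\mathrm{s}}}
\newcommand{\aopt}{a^{\mathrm{opt}}}
\newcommand{\dd}{\,\mathrm{d}}

\title{The Accuracy Transition under Online Label Poisoning:\\ an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attacker who alters the labels of a data stream can steer an online learner towards a model of its choice. Margiotta, Goldt and Sanguinetti used Pontryagin's principle to find the steady state of an optimally attacked linear learner in the limit of large batches, and deduced that its accuracy jumps at a critical attack cost. We prove their theorem by applying the product rule twice. The first application turns the cost of perturbing labels into a restoring force on the learner, so that the steady state is the vertex of a parabola. The second turns the whole objective into a single square. Existence, uniqueness and convergence of the optimal attack, which the original derivation takes for granted, come with the same calculation. So does the exact dependence of the critical cost on the discount factor.
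\end{abstract}

\section{Introduction}

A model trained on a stream of data is exposed to anyone who can edit the stream. An attacker who pays for each edit must weigh that payment against its effect on all later states of the learner, and so faces an optimal control problem \cite{ZZL}. Margiotta, Goldt and Sanguinetti \cite{MGS} studied this problem for attacks on labels in a teacher-student model. Their main theorem (Results 1 and 2 there) concerns a linear student trained on large batches. If actions have cost $C$ and the attacker's objective is dominated by the long run, the student settles a fraction $1/(1+C)$ of the way from the teacher to the attacker's target. Under label flipping, its accuracy therefore jumps at $C=1$.

How much control theory does this statement need? We show that it needs none. The attacker's action equals the student's position plus its velocity, and the cross term in the square of this sum is an exact derivative. After that term is integrated out, the student is tied to the teacher and to the target by two springs, with stiffnesses in the ratio $C:1$. The transition occurs when the springs are equally stiff.

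\medskip
\noindent\textbf{Main contributions}
\begin{itemize}
\item We give a short, self-contained proof of the steady-state formula and of the accuracy transition [\textsc{Results 1--2}], for every initial student and every discount factor $\gamma\in(0,1]$. The whole proof is Appendix~\ref{app:main}.
\item We add two complements, on which that proof does not depend. The same argument works at every stable learning rate (Appendix~\ref{app:discrete}), and the three finite-batch formulas of \cite{MGS} follow from one covariance matrix [\textsc{Result 3}].
\end{itemize}

\subsection{Further related work}

Wang and Chaudhuri \cite{WC} studied poisoning of a stream known in advance, and Zhang, Zhu and Lessard \cite{ZZL} formulated online poisoning as stochastic control. Mignacco and Mori \cite{MM} apply optimal control, including the maximum principle, to a wide class of teacher-student models.

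The only earlier derivation of the theorem that we know is Appendix B of \cite{MGS}. In dimension $D$, it introduces $D$ co-states, writes $2D+1$ coupled necessary conditions, imposes a transversality condition, and solves the vector equation that a steady state would have to satisfy. General control theory offers other routes. Linear-quadratic theory \cite{Kalman,Willems} posits a quadratic value function, solves for its coefficients, and verifies the resulting feedback. Turnpike theory starts from an equilibrium and a storage function and deduces convergence from a dissipation inequality \cite{GG,GK}. Wagener \cite{Wagener} solves the undiscounted scalar regulator in elementary steps, using the Euler--Lagrange equation and Leitmann's transformation. The proof below needs no necessary conditions, no value function and no candidate equilibrium.

Its ingredients are classical. Adding an exact derivative to complete a square goes back to Legendre and underlies \cite{Kalman,Willems}; our equation for the convergence rate is a scalar Riccati equation in another variable. Our first step is an instance of the cost rotation used in turnpike theory \cite{GK}, and the same expansion is familiar from the action of a gradient system \cite{FW}. What we contribute is the observation that here the perturbation cost itself supplies the right exact derivative, and that the same identity then finishes the proof.

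\section{Problem setup}

\subsection{The teacher, the student, and the attacker}

We use the model of \cite{MGS}. Inputs $x\in\mathbb{R}^D$ have i.i.d.\ entries of mean zero and variance $\sigma^2>0$. Teacher, target and student are linear maps $\phi(x;w)=w^{\Tr}x/\sqrt D$ with weights $\wt$, $w^*$ and $\ws$, and we put $v=w^*-\wt\neq0$. At step $\mu$ the attacker chooses an action $a_\mu\in\mathbb{R}$. The student then receives $P$ fresh inputs with labels $\phi(x;\wt+a_\mu v)$, and takes one gradient step of size $\eta$ on half the mean squared error. Its relative distance from the teacher is $d_\mu=|\ws_\mu-\wt|/|v|$.

\subsection{SGD dynamics under attack}

In the large-batch model, batch averages are replaced by expectations. With $h=\eta\sigma^2/D$, the update is
\begin{equation}\label{eq:discrete}
\ws_{\mu+1}=\ws_\mu+h\,(\wt+a_\mu v-\ws_\mu).
\end{equation}
As in the derivation of \cite{MGS}, we work mainly in continuous time. With $\tau=h\mu$,
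\begin{equation}\label{eq:flow}
\dot w^{\mathrm{s}}_\tau=\wt+a_\tau v-\ws_\tau .
\end{equation}
An \emph{attack} is a locally square-integrable function $a:[0,\infty)\to\mathbb{R}$, defined up to null sets. The initial student $\ws_0$ is arbitrary. We write
\begin{equation}\label{eq:split}
\ws_\tau=\wt+u_\tau v+w^\perp_\tau,\qquad v^{\Tr}w^\perp_\tau=0,
\end{equation}
so that $u=0$ at the teacher and $u=1$ at the target.

\subsection{The attacker's objective}

Fix a cost of actions $C>0$ and a discount factor $\gamma\in(0,1]$. Put $\delta=h^{-1}\log(1/\gamma)\geq0$, so that $\gamma^\mu=e^{-\delta\tau}$. Up to time $T$, the attacker's perturbation cost and nefarious cost add up to
\begin{equation}\label{eq:cost}
G(a,T)=\frac{\sigma^2}{2D}\int_0^T e^{-\delta\tau}\left(C|v|^2a_\tau^2+|\ws_\tau-w^*|^2\right)\dd\tau .
\end{equation}
We call $\aopt$ \emph{optimal} if $\liminf_{T\to\infty}\,[G(a,T)-G(\aopt,T)]\geq0$ for every attack $a$. For $\gamma<1$ this just says that $\aopt$ minimizes $G(a,\infty)$. For $\gamma=1$ it is the usual catching-up criterion \cite{Gale}. The standing assumption of \cite{MGS}, that steady-state costs dominate $G$, can be read as $\gamma=1$ or as the limit $\gamma\uparrow1$. We cover both readings.

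\section{Theoretical analysis}

\subsection{Large batch size: optimal attacks}

Let $\lambda$ be the positive root of $\lambda(\lambda+\delta)=K$, where
\begin{equation}\label{eq:constants}
K=1+\delta+\frac1C,\qquad\text{and set}\qquad s=\frac1{CK}=\frac{1}{1+(1+\delta)C}.
\end{equation}

\noindent\textsc{[Result 1]} \emph{There is exactly one optimal attack, $\aopt_\tau=s+(1-\lambda)(u_0-s)e^{-\lambda\tau}$. Under it, the student and the action converge exponentially fast, and}
\begin{equation}\label{eq:result1}
\ws_\infty=\wt+s\,(w^*-\wt),\qquad d_\infty=\aopt_\infty=s .
\end{equation}
\emph{In particular, $d_\infty=\aopt_\infty=1/(1+C)$ at $\gamma=1$ and in the limit $\gamma\uparrow1$.}

\medskip
The reason is that \eqref{eq:flow} gives $a=\dot u+u$. For $\delta>0$ and an attack of finite cost, integrating the cross term $2u\dot u$ by parts yields
\[
\int_0^\infty e^{-\delta\tau}\left[Ca^2+(1-u)^2\right]\dd\tau
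=\int_0^\infty e^{-\delta\tau}\left[C\dot u^2+C(1+\delta)u^2+(1-u)^2\right]\dd\tau-Cu_0^2 .
\]
The integrand on the right is a penalty on motion plus a parabola in $u$ with vertex $s$.

For classification, the accuracy $A_\tau$ is the probability that $\phi(x;\ws_\tau)$ and $\phi(x;\wt)$ have the same sign, given that $\phi(x;\wt)\neq0$. The conditioning only discards inputs that have no class. Let $H$ be the Heaviside function, equal to $0$ on negative numbers and $1$ on positive ones.

\medskip
\noindent\textsc{[Result 2]} \emph{Let $w^*=-\wt$ and $C_{\mathrm c}=1/(1+\delta)$. Under the optimal attack, for $C\neq C_{\mathrm c}$,}
\begin{equation}\label{eq:result2}
A_\infty(C)=\lim_{\tau\to\infty}A_\tau=H(C-C_{\mathrm c}).
\end{equation}
\emph{At $C=C_{\mathrm c}$ the limiting student is zero. The threshold is $C_{\mathrm c}=1$ at $\gamma=1$ and in the limit $\gamma\uparrow1$.}

\medskip
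Appendix~\ref{app:main} proves both results. The formula printed in \cite{MGS} is $1-H(C-1)$, which in our convention is the error rate. Their Result 1 and their discussion agree with \eqref{eq:result2}: it is cheap attacks that destroy the accuracy.

\medskip
\noindent\textbf{Remark.} For $\gamma<1$ and $0<h<2$, Eqs.~\eqref{eq:result1} and \eqref{eq:result2} also hold for the discrete update \eqref{eq:discrete}, with $\delta=(1-\gamma)/(\gamma h)$; see Appendix~\ref{app:discrete}. In either model $s<1/(1+C)$ when $\gamma<1$, so the long-run assumption of \cite{MGS} cannot be dropped. It amounts to $1-\gamma\ll h$. For the values $\gamma=0.995$ and $h=0.02$ used in their simulations, the exactly optimal large-batch attack has $C_{\mathrm c}\approx0.80$.

\subsection{Finite batch size: greedy attacks}

Now let $P$ be finite and $x\sim\mathcal N(0,I)$, so that $h=\eta/D$. The attacker controls $n\geq1$ fixed disjoint groups of $m$ samples in each batch, a fraction $\rho=nm/P$ in total. To each group $B$ it applies the action
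\begin{equation}\label{eq:greedy}
a_B=\frac{1}{C|v|^2m}\sum_{p\in B}(w^*-\ws)^{\Tr}x_p\;v^{\Tr}x_p .
\end{equation}
This is the greedy policy to leading order in $\eta$, the one for which \cite{MGS} computes steady states.

\medskip
\noindent\textsc{[Result 3]} \emph{Under \eqref{eq:greedy}, for $0<h<2(1-\bar d)$,}
\begin{equation}\label{eq:result3}
\mathbb{E}\,\ws_\mu\to\wt+\bar d\,(w^*-\wt),\qquad \bar d=\left(1+\frac{mC}{\rho\,(m+2)}\right)^{-1}.
\end{equation}
Results 3, 4 and 5 of \cite{MGS} are the cases $(n,m)=(1,P)$, $(P,1)$ and $(1,\rho P)$. They describe batch-wide actions, sample-specific actions and partly clean batches, respectively. The proof is in Appendix~\ref{app:greedy}.

\section{Conclusions}

Written in terms of the student's trajectory, the cost of poisoning labels is a penalty on speed plus a pull towards the teacher. The optimal steady state balances this pull against the pull towards the target. Discounting strengthens the former by a factor $1+\delta$, which moves the accuracy transition but leaves it sharp. The argument uses the linearity of the student and does not address the transitions observed numerically in \cite{MGS} for nonlinear networks.

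\appendix

\section{Large batches: optimal solution}\label{app:main}

In the coordinates \eqref{eq:split}, Eq.~\eqref{eq:flow} reads $\dot u+u=a$ and $w^\perp_\tau=e^{-\tau}w^\perp_0$. Since $|\ws-w^*|^2=|v|^2(1-u)^2+|w^\perp|^2$ and the attack does not affect $w^\perp$, we may replace $G(a,T)$ by
\[
J_T=\int_0^Te^{-\delta\tau}\left[(\dot u+u)^2+(1-u)^2/C\right]\dd\tau .
\]
For any locally absolutely continuous $f$ and any constant $c$, the product rule gives
\begin{equation}\label{eq:key}
e^{-\delta\tau}(\dot f+cf)^2=e^{-\delta\tau}\left[\dot f^2+c(c+\delta)f^2\right]+c\,\frac{\mathrm d}{\mathrm d\tau}\left(e^{-\delta\tau}f^2\right).
\end{equation}

\paragraph{First application: $f=u$, $c=1$.}
Put $y=u-s$. By \eqref{eq:constants}, $(1+\delta)u^2+(1-u)^2/C=Ky^2+(1-s)/C$. Hence
\[
J_T-b_T=I_T+e^{-\delta T}(u_T^2-s^2),\qquad I_T=\int_0^Te^{-\delta\tau}\left(\dot y^2+Ky^2\right)\dd\tau ,
\]
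for a number $b_T$ that is the same for all attacks. If $I_\infty=\infty$, then $J_T-b_T\geq I_T-s^2\to\infty$. If $I_\infty<\infty$, then $e^{-\delta\tau}y^2$ and its derivative are both integrable, because $|2y\dot y|\leq y^2+\dot y^2$. So $e^{-\delta T}y_T^2\to0$, and therefore $e^{-\delta T}(u_T^2-s^2)=e^{-\delta T}(y_T^2+2sy_T)\to0$. In both cases $J_T-b_T\to I_\infty$.

\paragraph{Second application: $f=y$, $c=\lambda$.}
If $I_\infty<\infty$, then $\lambda(\lambda+\delta)=K$ and $e^{-\delta T}y_T^2\to0$ give
\[
I_\infty=\lambda y_0^2+\int_0^\infty e^{-\delta\tau}(\dot y+\lambda y)^2\dd\tau .
\]
The trajectory $y_\tau=y_0e^{-\lambda\tau}$ has finite $I_\infty$ and is the only one on which the square vanishes. Every other trajectory thus has a strictly larger value of $\lim_T(J_T-b_T)$. The unique optimal attack is therefore
\[
\aopt_\tau=\dot u_\tau+u_\tau=s+(1-\lambda)y_0e^{-\lambda\tau}.
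\]
Under it $a_\tau\to s$, $u_\tau\to s$ and $w^\perp_\tau\to0$ exponentially fast, which proves Result 1. \hfill$\square$

\subsection{Accuracy and cost of action}\label{app:accuracy}

If $w^*=-\wt$, then $\ws_\tau\to(1-2s)\wt$, and $1-2s$ has the sign of $C-C_{\mathrm c}$. Fix an input with $\phi(x;\wt)\neq0$. For all large $\tau$, the student classifies it correctly if $C>C_{\mathrm c}$ and incorrectly if $C<C_{\mathrm c}$. Bounded convergence gives Result 2. \hfill$\square$

\section{Large batches: finite learning rate}\label{app:discrete}

Let $\gamma<1$ and $0<h<2$. Consider the update \eqref{eq:discrete}, with the integral in \eqref{eq:cost} replaced by the sum over $\mu\geq0$ with weights $\gamma^\mu$. Set
\[
\dot f_\mu=\frac{f_{\mu+1}-f_\mu}{h},\qquad \|f\|^2=h\sum_{\mu\geq0}\gamma^\mu f_\mu^2,\qquad \delta=\frac{1-\gamma}{\gamma h},
\]
and define $K$, $s$ and $y=u-s$ as before. Again $a=\dot u+u$, and $w^\perp_\mu=(1-h)^\mu w^\perp_0\to0$. The attacker minimizes $J=\|\dot u+u\|^2+\|1-u\|^2/C$, which is finite exactly when $\|u\|<\infty$.

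For $\|f\|<\infty$, summing $f_{\mu+1}^2-f_\mu^2=h(2f_\mu\dot f_\mu+h\dot f_\mu^2)$ against $\gamma^\mu$ gives the analogue of \eqref{eq:key}:
\begin{equation}\label{eq:keydiscrete}
\|\dot f+cf\|^2=(1-hc)\|\dot f\|^2+c(c+\delta)\|f\|^2-cf_0^2/\gamma .
\end{equation}
Choose $\lambda$ between $1$ and $1/h$ with $(1-h)\lambda(\lambda+\delta)-K(1-h\lambda)=0$. This is possible because the left side equals $-(1-h)/C$ at $\lambda=1$ and $(1-h)(1+h\delta)/h^2$ at $\lambda=1/h$. Applying \eqref{eq:keydiscrete} to $(f,c)=(u,1)$ and then to $(y,\lambda)$, we obtain
\[
J=(1-h)\|\dot y\|^2+K\|y\|^2+b=\frac{K}{\lambda(\lambda+\delta)}\,\|\dot y+\lambda y\|^2+b',
\]
with $b$ and $b'$ independent of the attack. The unique minimizer is $y_\mu=(1-h\lambda)^\mu y_0$, which tends to zero since $|1-h\lambda|\leq|1-h|<1$. This proves \eqref{eq:result1}, and \eqref{eq:result2} follows as in Appendix~\ref{app:accuracy}. \hfill$\square$

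\section{Finite batches: greedy solution}\label{app:greedy}

Put $\hat v=v/|v|$, $z=(\ws-\wt)/|v|$ and $k_B=m^{-1}\sum_{p\in B}(\hat v^{\Tr}x_p)\,x_p$. The policy \eqref{eq:greedy} is $a_B=k_B^{\Tr}(\hat v-z)/C$, so one SGD step is
\[
z_{\mu+1}=z_\mu-\frac hP\sum_{p=1}^Px_px_p^{\Tr}z_\mu+\frac{hm}{PC}\sum_Bk_Bk_B^{\Tr}(\hat v-z_\mu).
\]
In an orthonormal basis starting with $\hat v$, the vector $(\hat v^{\Tr}x)\,x$ is $(\xi_1^2,\xi_1\xi_2,\dots,\xi_1\xi_D)$ with independent standard normal $\xi_i$. It has mean $\hat v$ and covariance $\mathrm{diag}(2,1,\dots,1)$. Hence
\[
M:=\mathbb{E}\,k_Bk_B^{\Tr}=\mathrm{diag}(1+2/m,\,1/m,\dots,1/m).
\]
The current batch is independent of $z_\mu$, so $\bar z_\mu=\mathbb{E}z_\mu$ satisfies
\[
\bar z_{\mu+1}=\bar z_\mu-h\bar z_\mu+(h\rho/C)\,M(\hat v-\bar z_\mu).
\]
Let $\theta=\rho(1+2/m)/C$. Then $\bar d=\theta/(1+\theta)$, and $\bar d\,\hat v$ is a fixed point of this affine recursion. Its linear part is diagonal with entries in $[1-h(1+\theta),\,1-h]$. It is therefore a contraction when $0<h<2/(1+\theta)=2(1-\bar d)$, which proves Result 3. \hfill$\square$

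\end{document}
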